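# Clustering Many Normal Groups with Unknown Common Covariance and Affinely Independent Centers: An Algorithm and a Matching Low-Degree Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many observations are needed to cluster a mixture of $k$ normal populations in $\mathbb R^p$ when $k$ grows with $p$. The populations have comparable weights, affinely independent centers and a common covariance matrix that is unknown and arbitrary. Suppose that each center is at Mahalanobis distance at least $\Delta$ from the affine hull of the others. We give a polynomial-time algorithm that, given $k$ and $\Delta$, classifies all $n$ observations correctly with high probability provided that, up to logarithmic factors, $n\ge p$ and
$$\min(k,\Delta^2)\ \ge\ 1+\sqrt p\,\min\{1,(k^2/n)^{1/3}\}.$$
For $k\le p/2$ we prove that the second term is also necessary, up to logarithmic factors, for polynomial estimators of logarithmic degree. Thus having many groups helps. When $\Delta^2\ge k\ge C\log n$, about $p+p^{3/2}/k$ observations suffice, and low-degree estimators gain nothing in rate from further separation. Low-degree estimators built from even moments, such as the fourth moments underlying kurtosis, need at least about $p^2/k^2$ observations when this exceeds $p$.

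**Key words:** High dimension; Projection pursuit; Mixture models; Third cumulant; Low-degree polynomials.

## 1 Introduction

When the covariance matrix within the groups is unknown, Euclidean distances and principal components may say nothing about the clusters in a data set. Projection pursuit with an affine invariant index avoids this difficulty, and Peña and Prieto (2001) proposed the kurtosis coefficient as the index. Peña, Prieto and Rendón (2017) considered $k\le p+1$ normal populations with a common covariance matrix and affinely independent centers. They showed that there are directions projecting the centers onto exactly two points, related them to the stationary points of the kurtosis for large separations, and proposed a recursive algorithm for many groups. In their simulations the success rate falls as $p$ grows with $n/p$ fixed. This raises the question of how large $n$ must be, in terms of $p$, $k$ and the separation, for a feasible procedure to find the groups.

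Two lines of work address parts of this question. The first allows an unknown covariance matrix. The algorithm of Brubaker and Vempala (2008), which also covers unequal covariances, uses a sample of unspecified polynomial size. For equal weights and a regular simplex of centers, its guarantee requires a squared separation of order at least $k^7$. Davis, Díaz and Wang (2021) cluster two symmetric groups in polynomial time from about $p^2$ observations. For more groups they use a $k$-means program that is not known to be efficiently solvable. Without affine independence, the exponents in the available guarantees grow with $k$ (Buhai and Steurer, 2023; Anderson et al., 2024), and there is evidence that this is unavoidable (Diakonikolas, Kane and Stewart, 2017). For a single hidden direction, it is known that a rare group can be easier to find than a large one (Mao and Wein, 2021; Eppert et al., 2025).

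The second line obtains precise rates for growing $k$, but with identity covariance. Even, Giraud and Verzelen (2025) proved that low-degree polynomials fail when the squared separation is below $\sqrt p\min\{1,(k^2/n)^{1/2}\}$, up to logarithms. Carpentier and Verzelen (2026a, 2026b) found thresholds of this form with smaller exponents, among them $1/3$ and $1/4$, for particular random configurations with more groups than variables. Their upper bounds apply to those configurations.

In this article we determine the rate, up to logarithmic factors and with a lower bound for low-degree polynomials, in the model of Peña, Prieto and Rendón with comparable weights. Let $\Delta$ be a lower bound on the Mahalanobis distance from each center to the affine hull of the others, and put
$$r=\min(k,\Delta^2),\qquad \rho_t=\sqrt p\,\min\{1,(k^2/n)^{1/t}\},\quad t=3,4. \tag{1}$$
We obtain three results. First, exact clustering is possible in polynomial time if $r\ge C\log n$ and both $n/p$ and $r/\rho_3$ exceed a power of $\log n$. No other condition on the covariance matrix or on the shape of the simplex of centers is needed. Second, for $k\le p/2$, low-degree polynomials fail when $r$ is below $\rho_3$ by a power of $\log n$. Third, those that use only even moments already fail below the larger value $\rho_4$. For well separated groups the algorithm needs about $p+p^{3/2}/k$ observations. This decreases with $k$, and is nearly linear in $p$ once $k\ge\sqrt p$.

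Several tools come from earlier work. Third moments were used for spherical mixtures by Hsu and Kakade (2013). The operator $\Phi$ of Section 3 appears in Hopkins, Shi and Steurer (2015), normal contractions of tensors in Ma, Shi and Steurer (2016), and tests on differences of observations in Liu and Li (2022). Our rescaling is in the spirit of tensor scaling (Bürgisser et al., 2018). The lower bound builds on the cumulant method of Schramm and Wein (2022), the dual viewpoint of Sohn and Wein (2025), and the elimination of vertices of degree two in Carpentier and Verzelen (2026a). The two main new ingredients are a rescaling that needs only $O(\log k)$ noisy steps, and a cumulant bound for Gram matrices that does not deteriorate as $\Delta\to\infty$.

The paper is organized as follows. Section 2 shows how to rescale the data without losing the separation. Section 3 estimates the third cumulant and builds from it a seminorm that distinguishes the groups. Section 4 presents the algorithm and its guarantee. Section 5 contains the lower bounds, and Section 6 some conclusions.

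## 2 Two-block directions and the third cumulant

Let $X_1,\dots,X_n$ be independent copies of
$$X\sim\alpha_1N(\mu_1,\Sigma)+\dots+\alpha_kN(\mu_k,\Sigma),\qquad X\in\mathbb R^p,\quad\Sigma\succ0,$$
with unobserved labels $y_1,\dots,y_n$. Write $\nu_j=\mu_j-\mathbb EX$, $s=\max_j|\nu_j|$ and $B=\sum_j\alpha_j\nu_j\nu_j^T$, so that $\operatorname{Cov}(X)=B+\Sigma$. We assume:

**A1.** The vectors $\{\mu_j-\mu_k\}_{j=1}^{k-1}$ are linearly independent.

Then for each $j$ there is a direction $d_j$ that projects all the centers except $\mu_j$ onto one point:
$$d_j^T\nu_l=\mathbf 1\{j=l\}-\alpha_j,\qquad l=1,\dots,k. \tag{2}$$
These are the two-block directions of Peña, Prieto and Rendón (2017) for one group against the rest. We take the solution of (2) that minimizes $d_j^T\Sigma d_j$. Then $(d_j^T\Sigma d_j)^{-1/2}$ is the Mahalanobis distance from $\mu_j$ to the affine hull of the other centers. The remaining conditions are:

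**A2.** $d_j^T\Sigma d_j\le\Delta^{-2}$ for all $j$.

**A3.** $1/(\gamma k)\le\alpha_j\le\gamma/k$ for all $j$, where $\gamma\ge1$ is a fixed constant.

These conditions are affine invariant and are in force throughout. They imply
$$\operatorname{Var}(d_j^TX)\le\alpha_j+\Delta^{-2}\le2\gamma/r. \tag{3}$$
The letters $c,C$ denote positive constants that depend only on $\gamma$.

The third cumulant of $X$ is the symmetric tensor $T=\sum_j\alpha_j\nu_j^{\otimes3}$. We regard it as the linear map
$$u\mapsto T(u)=\sum_j\alpha_j(u^T\nu_j)\,\nu_j\nu_j^T$$
from $\mathbb R^p$ to the $p\times p$ matrices with the Frobenius norm $\|\cdot\|_F$. Its operator norm is $\|T\|$, its adjoint is $T^*$, and $\Psi=T^*T$. For a matrix, $\|\cdot\|$ is the spectral norm. Applying a matrix $R$ to any one index of a tensor multiplies its norm by at most $\|R\|$. From (2),
$$T(d_j)=\alpha_j(\nu_j\nu_j^T-B). \tag{4}$$

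If $\operatorname{Cov}(X)\preceq I$, then $B\preceq I$ and $s^2\le\gamma k$. In that case every matrix $Y$ satisfies
$$\sum_j\alpha_j(\nu_j^TY\nu_j)^2\le s^2\sum_j\alpha_j|Y\nu_j|^2\le s^2\|Y\|_F^2, \tag{5}$$
and the Cauchy–Schwarz inequality gives $\|T\|\le s$.

Standardizing the data does not make the simplex of centers regular, and its long axes can dominate $T$. We will shrink these axes until $\|T\|$ is at most of order $\tau_*$, while keeping every $|d_j|$ below $D$, where
$$\tau_*=r^{3/2}/k,\qquad D=100\sqrt{\gamma/r}.$$
This is possible because the symmetry of $T$ keeps a long $d_j$ away from the leading eigenspace of $\Psi$.

**Lemma 1** *Suppose that $\operatorname{Cov}(X)\preceq I$, $r\ge900\gamma^3$, $\tau\ge\tau_*$, $\|T\|\le\tau$, and $|d_j|\le D$ for all $j$. Then*
$$s^2\le2\gamma k\tau D\qquad\text{and}\qquad|\Psi d_j|\le0.52\,\tau^2D\quad\text{for all }j.$$

**Proof** By (4), $\alpha_j|\nu_j|^2\le\tau D+\alpha_j$. Since $k\tau D\ge100r$, the first bound follows. Note also that $\|B\|_F^2\le\operatorname{tr}B\le s^2$.

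Fix $j$ and drop the index. Let $v=\nu/|\nu|$ and write $T(v)v=\lambda v+w$ with $w\perp v$. The matrix $T(v)$ is symmetric, so $\lambda^2+2|w|^2\le\|T(v)\|_F^2\le\tau^2$. Therefore
$$|w|\,|T(v)v|\le|w|\sqrt{\tau^2-|w|^2}\le\tau^2/2.$$
By the symmetry of $T$ and (4), $d^TT(v)v=v^TT(d)v\ge\alpha|\nu|^2-\alpha$. By (2), $|d^Tv|\le1/|\nu|$. Hence $\alpha|\nu|^2\le D|w|+\tau/|\nu|+\alpha$, and
$$\alpha|\nu|^2|T(v)v|\le\min\left\{\tfrac12D\tau^2+\frac{\tau^2}{|\nu|}+\alpha\tau,\ \ \alpha\tau|\nu|^2\right\}.$$
We use the first bound if $|\nu|\ge(\tau/\alpha)^{1/3}$ and the second otherwise. As $\Psi d=\alpha|\nu|^2T(v)v-\alpha T^*B$, we obtain
$$\frac{|\Psi d|}{\tau^2}\le\frac D2+\Big(\frac\alpha\tau\Big)^{1/3}+\frac{\alpha(1+s)}\tau.$$
The second term is at most $\gamma^{1/3}/\sqrt r\le D/100$. The third is at most $3\gamma^{3/2}D/\sqrt{k\tau D}\le D/100$. □

For $P\succeq I$, let $T_P$ and $\Psi_P$ correspond to the variable $P^{-1/2}X$, whose directions (2) are $P^{1/2}d_j$. We call a pair $(P,\tau)$ *admissible* if
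$$P\succeq I,\qquad\|T_P\|\le\tau,\qquad d_j^TPd_j\le D^2\quad\text{for all }j.$$
If $I/4\preceq\operatorname{Cov}(X)\preceq I$, then (3) gives
$$|d_j|^2\le8\gamma/r\le D^2/100, \tag{6}$$
so $(I,\sqrt{\gamma k})$ is admissible. The next result reduces $\tau$ by a fixed factor without using the unknown $d_j$. Put $h=10^{-3}$ and $\eta=3.2h$.

**Theorem 1** *Suppose that $I/4\preceq\operatorname{Cov}(X)\preceq I$ and $r\ge900\gamma^3$. Let $(P,\tau)$ be admissible with $\tau\ge\tau_*$, and set*
$$Q=(1-h)P+hI,\qquad\bar\tau=(1-h)^{-3/2}\tau.$$
*Then $(Q,\bar\tau)$ is admissible. Moreover, let $\hat\Psi$ be symmetric with $\|\hat\Psi-\Psi_Q\|\le h^2\bar\tau^2$, and let $\Pi$ project onto its eigenvectors with eigenvalue above $\bar\tau^2/(1+\eta)$. Then the following pair is admissible:*
$$P'=Q^{1/2}(I+\eta\Pi)Q^{1/2},\qquad\tau'=(1-h/10)^{1/2}\tau. \tag{7}$$

**Proof** We have $P'\succeq Q\succeq I$. Since $Q\succeq(1-h)P$, we also have $\|T_Q\|\le\bar\tau$. By (6), $d_j^TQd_j\le(1-0.99h)D^2$. This proves the first claim.

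Let $R=(I+\eta\Pi)^{-1/2}$. The variable $P'^{-1/2}X$ is an orthogonal transformation of $RQ^{-1/2}X$, and $\|R\|\le1$. By the choice of $\Pi$, $\|R\hat\Psi R\|\le(1+h^2)\bar\tau^2/(1+\eta)$. Thus
$$\|T_{P'}\|^2\le\|R\Psi_QR\|\le\Big(\frac1{1+\eta}+2h^2\Big)\frac{\tau^2}{(1-h)^3}\le(1-h/10)\tau^2.$$
Finally, put $\tilde d=Q^{1/2}d_j$. Lemma 1 applied to $Q^{-1/2}X$ gives
$$|\Pi\tilde d|\le(1+\eta)\bar\tau^{-2}|\hat\Psi\tilde d|\le(1+\eta)(0.52+h^2)D\le\sqrt{0.3}\,D.$$
Therefore $d_j^TP'd_j=|\tilde d|^2+\eta|\Pi\tilde d|^2\le(1-0.99h+0.96h)D^2\le D^2$. □

## 3 A seminorm that separates the groups

Let $T_1,\dots,T_p$ be the images under $T$ of the coordinate vectors. Besides $\Psi$, we need the self-adjoint operator on $p\times p$ matrices
$$\Phi(Y)=\sum_iT_iYT_i,\qquad\text{that is,}\quad\Phi=\sum_iT_i\otimes T_i.$$

We estimate $T$ with the formula of Good (1975). Let $\omega=e^{2\pi\mathrm i/3}$, and from three independent observations form $z=X+\omega X'+\omega^2X''$. This vector does not depend on $\mathbb EX$, and $\mathbb Ez^{\otimes3}=3T$. A *batch* of $3N$ observations gives $N$ independent copies of $z$ and the unbiased estimator
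$$\hat T=\frac1{3N}\sum_{a=1}^N\operatorname{Re}z_a^{\otimes3}.$$
With a second estimator $\hat T'$ from an independent batch, define
$$\hat\Psi=\tfrac12(\hat T^*\hat T'+\hat T'^*\hat T),\qquad\hat\Phi=\sum_i\hat T_i\otimes\hat T'_i. \tag{8}$$
From now on, $A\lesssim A'$ means $A\le C(\log n)^CA'$.

We use two standard inequalities. The first is the bound for normal matrix series (Tropp, 2012): for symmetric $p\times p$ matrices $A_i$ and independent standard normal $g_i$,
$$\mathbb P\Big(\Big\|\sum_ig_iA_i\Big\|>u\Big\|\sum_iA_i^2\Big\|^{1/2}\Big)\le2pe^{-u^2/2}.$$
A symmetric tensor $R$ has $\sum_iR_i^2=R^*R$ in every orthonormal basis. Hence, for centered normal $g$ with covariance at most $I$,
$$\mathbb P\big(\|R(g)\|>u\|R\|\big)\le2pe^{-u^2/2}. \tag{9}$$

The second is the matrix Rosenthal inequality (Chen, Gittens and Tropp, 2012, Theorem A.1, after symmetrization and dilation). Let $\bar M$ be the average of $N$ independent copies of a complex $m_1\times m_2$ matrix $M$, and let $q\ge\max\{2,2\log(m_1+m_2)\}$. Then
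$$\big(\mathbb E\|\bar M-\mathbb EM\|^q\big)^{1/q}\le C\sqrt{\frac qN}\,\big(\|\mathbb EMM^*\|+\|\mathbb EM^*M\|\big)^{1/2}+\frac{Cq}N\big(N\,\mathbb E\|M\|^q\big)^{1/q}. \tag{10}$$
We take $q=C\log n$. By Markov's inequality, $\|\bar M-\mathbb EM\|$ then exceeds $e$ times the right side with probability at most $n^{-10}$.

**Lemma 2** *Suppose that $\operatorname{Cov}(X)\preceq I$ and $p\le N\le n$. Put $\sigma=\max(s,p^{1/4})$ and $\delta=\sigma\sqrt{p/N}$. Let $\Pi$ be a fixed orthogonal projector on the $p\times p$ matrices, of rank at most $Cp$. With probability at least $1-n^{-5}$,*
$$\|\Pi(\hat T-T)\|\lesssim\delta,\qquad\|\hat\Psi-\Psi\|+\|\hat\Phi-\Phi\|\lesssim\delta(\|T\|+\delta).$$

**Proof** Note that $1\le\sigma\le C\sqrt p$. Write $z=b+g$, where $b=\nu_y+\omega\nu_{y'}+\omega^2\nu_{y''}$. The vector $g$ is complex normal and independent of the three labels, with $\mathbb Egg^T=0$ and $\mathbb Egg^*=3\Sigma$. Also $\mathbb Ezz^*\preceq3I$.

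For a nonnegative random variable $W$, write $W\prec L$ if
$$\mathbb E[W^q\mid\text{labels}]^{1/q}\le C(q\log n)^CL$$
for all $q\ge2$ and all values of the labels. Such bounds can be added and multiplied. For example, $|z|\prec\sqrt p$ and $|\nu_j^Tz|\prec\sigma^2$. If $W\prec L$ and $f$ is a scalar polynomial of degree at most two in $z$, then
$$\mathbb E\,W^2|f|^2\lesssim L^2\,\mathbb E|f|^2. \tag{11}$$
This follows from the Cauchy–Schwarz inequality and normal hypercontractivity, both applied given the labels.

Let $\Pi_0$ project onto the span of the matrices $\nu_j\nu_j^T$. It has rank at most $p+1$, and $\Pi_0T=T$. For every real matrix $Y$,
$$\mathbb E|z^TYz|^2\le C\big(\|Y\|_F^2+\sigma^2\|\Pi_0Y\|_F^2\big). \tag{12}$$
Indeed, the terms $\nu_y^TY\nu_y$ are bounded by applying (5) to $\Pi_0Y$. The terms $\nu_y^TY\nu_{y'}$ and $b^TYg$ involve independent vectors with bounded covariance, and $g^TYg$ is a centered normal quadratic form. Each of these has second moment at most $C\|Y\|_F^2$.

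We apply (10) to two kinds of matrices.

(a) Let $M=F(z)\otimes zz^T$ with $\|F(z)\|\prec L$. Then $\|M\|\prec Lp$ and $MM^*\preceq I\otimes\|F(z)\|^2|z|^2zz^*$, and similarly for $M^*M$. By (11), both variance terms are $\lesssim L^2p$. As $N\ge p$,
$$\|\bar M-\mathbb EM\|\lesssim L\sqrt{p/N}.$$

(b) Let $M=fz^T$, where $f=R(zz^T)$ for a fixed real linear map $R$ and $|f|\prec L$. Then $\|M\|\prec L\sqrt p$. By (11) and (12), $\|\mathbb EM^*M\|\lesssim L^2$ and $\|\mathbb EMM^*\|\lesssim p(\|R\|+\sigma\|R\Pi_0\|)^2$. Thus
$$\|\bar M-\mathbb EM\|\lesssim\frac{L+\sqrt p\,(\|R\|+\sigma\|R\Pi_0\|)}{\sqrt N}.$$

Put $E=\hat T-T$ and $E'=\hat T'-T$. Observe that (b) bounds $\|RE\|$. We have $\|\Pi(zz^T)\|_F\prec\sigma\sqrt p$, because $|b|\le3\sigma$, $|g|\prec\sqrt p$, and $\Pi(gg^T)$ is a quadratic polynomial in $g$ with second moment at most $C\operatorname{rank}\Pi$. So (b) with $R=\Pi$ proves the first claim, and likewise $\|\Pi_0E\|\lesssim\delta$. Next, (b) with $R=I$ and $L=p$, and (a) with $F(z)=\nu_j^Tz$, give
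$$\|E\|\lesssim p/\sqrt N\le\sigma\delta,\qquad\max_j\|E(\nu_j)\|\lesssim\sigma\delta. \tag{13}$$
By (9), $\|T(z)\|\prec\sigma\|T\|$. Hence (a) gives $\|\sum_iE_i\otimes T_i\|\lesssim\delta\|T\|$. Also $\|E^*T\|\le\|\Pi_0E\|\,\|T\|\lesssim\delta\|T\|$.

Now condition on a first batch satisfying these bounds, and put $L=\sigma(\|T\|+\delta)$. For $z$ in the second batch, (9) and (13) give $\|\hat T(z)\|\prec L$. By (a),
$$\Big\|\sum_i\hat T_i\otimes E'_i\Big\|\lesssim L\sqrt{p/N}=\delta(\|T\|+\delta).$$
In (b) take $R=\hat T^*$. Then $|f|=|\hat T(z)z|\prec L\sqrt p$ and $\|\hat T\|+\sigma\|\Pi_0\hat T\|\lesssim L$. Therefore $\|\hat T^*E'\|\lesssim\delta(\|T\|+\delta)$. The second claim follows from
$$\hat T^*\hat T'-\Psi=\hat T^*E'+E^*T,\qquad\hat\Phi-\Phi=\sum_i\hat T_i\otimes E'_i+\sum_iE_i\otimes T_i,$$
and a union bound over the $k+O(1)$ uses of (10). □

The estimator $\hat T$ itself is too noisy, as the bound on $\|E\|$ in (13) is $\sigma\delta$ rather than $\delta$. The next lemma shows that, after rescaling, it is enough to know $T$ on the leading eigenspace of $\hat\Phi$.

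**Lemma 3** *There are $\varepsilon,c_0,r_0>0$, depending only on $\gamma$, with the following property. Assume the conditions of Lemma 1, with $r\ge r_0$ and $\tau\le2\tau_*$. Let $\hat\Phi$ be self-adjoint with $\|\hat\Phi-\Phi\|\le\varepsilon\tau^2$, and let $\Pi$ project onto its eigenvectors with eigenvalue above $2\varepsilon\tau^2$ in absolute value. Then $\operatorname{rank}\Pi\le p/\varepsilon^2$. Moreover, every symmetric tensor $U$ with $\|U\|\le2\tau$ and $\|\Pi(U-T)\|\le3\varepsilon\tau$ satisfies*
$$\|U(\nu_j-\nu_l)\|\ge c_0\tau\sqrt r\qquad\text{for all }j\ne l.$$

**Proof** We have $\|\Phi\|_F^2=\sum_{i,i'}\langle T_i,T_{i'}\rangle^2=\|\Psi\|_F^2\le p\tau^4$. So $\Phi$ has at most $p/\varepsilon^2$ singular values above $\varepsilon\tau^2$, and Weyl's inequality gives the rank bound. Also $\|(I-\Pi)\Phi\|\le3\varepsilon\tau^2$.

The constants below do not depend on $\varepsilon$. We have $\alpha_j\le\gamma/r\le1/4$, so (2) and Lemma 1 give $c\sqrt r\le|\nu_j|\le C\sqrt r$. By symmetry, $T_id_j$ is the $i$th column of $T(d_j)$. Hence
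$$\Phi(d_jd_j^T)=T(d_j)^2=\alpha_j^2\big(|\nu_j|^2\nu_j\nu_j^T-\nu_j\nu_j^TB-B\nu_j\nu_j^T+B^2\big).$$
Since $\|B\|\le1$ and $\|B\|_F\le s$, it follows that
$$\|(I-\Pi)(\nu_j\nu_j^T)\|_F\le\frac{3\varepsilon\tau^2D^2}{\alpha_j^2|\nu_j|^2}+2+\frac s{|\nu_j|^2}\le C(\varepsilon r+1).$$

Let $w=d_j/\alpha_j-d_l/\alpha_l$ and $Y=\nu_j\nu_j^T-\nu_l\nu_l^T$. Then $T(w)=Y$ by (4), and $\tau|w|\le Cr$. Moreover $cr\le\|Y\|_F\le Cr$, where the lower bound follows from $d_j^TYd_j=1-2\alpha_j\ge1/2$. Therefore
$$\begin{aligned}\langle U(w),Y\rangle&=\|Y\|_F^2+\langle\Pi(U-T)(w),Y\rangle+\langle(U-T)(w),(I-\Pi)Y\rangle\\&\ge c^2r^2-C\varepsilon r^2-Cr\ \ge\ c^2r^2/2,\end{aligned}$$
if $\varepsilon$ is small and $r_0$ is large. On the other hand, the symmetry of $U$ gives
$$\langle U(w),Y\rangle=w^TU(\nu_j-\nu_l)(\nu_j+\nu_l)\le\frac{Cr^{3/2}}\tau\,\|U(\nu_j-\nu_l)\|.$$
Combining the two inequalities completes the proof. □

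## 4 The proposed cluster algorithm

By Lemma 3, the seminorm $u\mapsto\|U(u)\|$ is at least of order $\tau\sqrt r$ on differences of centers. By (9), it is at most of order $\tau\sqrt{\log n}$ on the noise within groups. This leads to the following algorithm, whose inputs are the data, $k$, $\Delta$ and $\gamma$.

Divide the sample into three parts of nearly equal size. Take one as the training set and hold out the other two. Divide the training set into $\lceil C\log k\rceil$ batches of $3N$ observations, with $N\ge cn/\log n$. Each batch is used at most once. The constant $C_1$ below depends only on $\gamma$.

1. Let $\hat V$ be the average of $(X-X')(X-X')^T/2$ over $N$ disjoint pairs in the first batch. Replace every observation $X$ by $(2\hat V)^{-1/2}X$.

2. If $r\ge C_1\sqrt{p\log n}$, take $|X_a-X_b|$ as the dissimilarity and go to step 5.

3. Start from $(P,\tau)=(I,\sqrt{\gamma k})$. While $\tau>2\tau_*$, form $Q$ as in Theorem 1, compute $\hat\Psi$ by (8) from two new batches of $Q^{-1/2}X$, and update $(P,\tau)$ by (7).

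4. From two new batches of $P^{-1/2}X$, compute $\hat\Phi$ and the projector $\Pi$ of Lemma 3. From one more batch compute $\hat T''$. Find a symmetric tensor $U$ such that
$$\|U\|\le2\tau,\qquad\|\Pi(U-\hat T'')\|\le2\varepsilon\tau. \tag{14}$$
Take $\|U(P^{-1/2}(X_a-X_b))\|$ as the dissimilarity.

5. Apply single linkage to the held-out observations, stopping at $k$ groups.

6. Repeat with each of the other two parts as the training set. Join two observations if they were placed together in any of the three runs.

Step 3 has $O(\log k)$ iterations. Problem (14) is a semidefinite feasibility problem, and we show below that with high probability it is feasible with margin $\varepsilon\tau$. The algorithm therefore runs in polynomial time.

**Theorem 2** *Assume A1, A2 and A3, and let $r$ and $\rho_3$ be given by (1). There is a constant $C$, depending only on $\gamma$, such that if*
$$n\ge Cp(\log n)^C,\qquad r\ge C\log n,\qquad r\ge C\rho_3(\log n)^C, \tag{15}$$
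*then the algorithm returns the true partition of all $n$ observations with probability at least $1-1/n$.*

**Proof** We first consider step 1. The vector $u=\operatorname{Cov}(X)^{-1/2}(X-X')/\sqrt2$ has identity covariance and satisfies $|u|\prec\sqrt p$. The argument for (a) in Lemma 2 shows that the average of $uu^T$ differs from $I$ by $\lesssim\sqrt{p/N}$, which is at most $1/2$ by (15). After step 1 we thus have $I/4\preceq\operatorname{Cov}(X)\preceq I$, except with probability $n^{-10}$.

We claim that, among the held-out observations, all dissimilarities within groups are smaller than all dissimilarities between groups.

Suppose first that $r\ge C_1\sqrt{p\log n}$. Given the labels, $X_a-X_b\sim N(m,2\Sigma)$ with $m=\nu_{y_a}-\nu_{y_b}$ and $\Sigma\preceq I$. The tail bounds for normal linear and quadratic forms give, for all pairs and with probability at least $1-n^{-5}$,
$$\Big||X_a-X_b|^2-2\operatorname{tr}\Sigma-|m|^2\Big|\le C'\big(\sqrt{p\log n}+\log n+|m|\sqrt{\log n}\big),$$
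with $C'$ absolute. If the labels agree, then $m=0$. Otherwise $d_{y_a}^Tm=1$, so $|m|^2\ge r/(8\gamma)$ by (6). The claim follows when $C_1$ and $C$ are large.

Suppose now that $r<C_1\sqrt{p\log n}$. For large $C$, (15) forces $\rho_3<\sqrt p$, so $\rho_3^3=k^2p^{3/2}/n$. Consider any admissible pair $(P,\tau)$ with $\tau\ge\tau_*$. For the variable $P^{-1/2}X$, Lemma 1 gives $s^2\le200\gamma^{3/2}k\tau/\sqrt r$. The quantity $\delta$ of Lemma 2 therefore satisfies
$$\frac{\delta^2}{\tau^2}\lesssim\frac{kp}{n\tau\sqrt r}+\frac{p^{3/2}}{n\tau^2}\le\frac{k^2p}{nr^2}+\frac{k^2p^{3/2}}{nr^3}\lesssim\Big(\frac{\rho_3}r\Big)^3.$$
Consequently, if $C$ in (15) is large, the errors in Lemma 2 are at most $h^2\tau^2$ for $\hat\Psi$, $\varepsilon\tau^2$ for $\hat\Phi$, and $\varepsilon\tau$ for $\Pi\hat T$ when $\operatorname{rank}\Pi\le p/\varepsilon^2$.

Every step uses new batches, so these bounds apply conditionally on the earlier steps. Apply them to $(Q,\bar\tau)$ in each iteration of step 3. By Theorem 1 and induction, that step ends with an admissible pair such that $\tau_*\le\tau\le2\tau_*$.

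In step 4, the projector $\Pi$ has rank at most $p/\varepsilon^2$ and is independent of the last batch. Hence $\|\Pi(\hat T''-T_P)\|\le\varepsilon\tau$. Thus $T_P$ satisfies (14) with the stated margin, and every solution $U$ satisfies the conditions of Lemma 3.

Given the training set and the labels, $P^{-1/2}(X_a-X_b)$ is a difference of transformed centers plus a centered normal vector $g$ with covariance at most $2I$. By (9), $\|U(g)\|\le C'\tau\sqrt{\log n}$ for all pairs, with probability at least $1-n^{-5}$. So dissimilarities within groups are at most $C'\tau\sqrt{\log n}$, and those between groups are at least $c_0\tau\sqrt r-C'\tau\sqrt{\log n}$. The claim follows from $r\ge C\log n$.

Since $k\le p+1$, A3 and (15) imply that every group appears among the held-out observations, except with probability $n^{-5}$. Single linkage then recovers their partition. Each pair of observations is held out together in at least one run, so step 6 gives the true partition. The total failure probability is $O(n^{-5}\log n)\le1/n$. □

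In particular, if $\Delta^2\ge k\ge C\log n$, then $r=k$, and after enlarging $C$ it is enough that
$$n\ge C\Big(p+\frac{p^{3/2}}k\Big)(\log n)^C. \tag{16}$$

## 5 Lower bounds for low-degree procedures

We now show that polynomials of low degree cannot improve on $\rho_3$, and that $r$ cannot be replaced by $\Delta^2$. As in Even, Giraud and Verzelen (2025), the task is to estimate $\mathbf 1\{y_1=y_2\}$ under a prior on the parameters. With equal weights, the constant estimator has mean squared error $1/k-1/k^2$.

Let $u_1,\dots,u_k\in\mathbb R^{k-1}$ form a regular simplex, with $u_j^Tu_l=\mathbf 1\{j=l\}-1/k$. Then $\sum_ju_j=0$ and $\sum_ju_ju_j^T=I$. Put $\theta=\Delta^2/(k+\Delta^2)$ and $p_0=p-k+1$, and note that $\theta k\le r$. The observations are
$$X_a=O\begin{pmatrix}Z_a\\G_a\end{pmatrix},\qquad Z_a=\sqrt{\theta k}\,u_{y_a}+\sqrt{1-\theta}\,\xi_a. \tag{17}$$
Here the labels are uniform, $\xi_a\sim N(0,I_{k-1})$, $G_a\sim N(0,I_{p_0})$, and $O$ is a uniform orthogonal matrix, all independent. Given $O$, this mixture has mean zero and identity covariance. It satisfies A1, A2 and A3 with $\gamma=1$, as is seen by taking $d_j=u_j/\sqrt{\theta k}$ in the coordinates $Z$.

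We call a polynomial in the data *even* if it is unchanged when any one $X_a$ with $a\ge3$ is replaced by $-X_a$. Every polynomial in $X_1$, $X_2$ and the second and fourth sample moments about the origin is even.

**Theorem 3** *In model (17), let $2\le k\le p/2$, and let $f$ be a polynomial in $X_1,\dots,X_n$ of degree at most $\ell$, where $1\le\ell\le p/4$. Suppose either that $r\le\rho_3/(100\ell^3)$, or that $f$ is even and $r\le\rho_4/(100\ell^3)$. Then*
$$\mathbb E\big(f-\mathbf 1\{y_1=y_2\}\big)^2\ge\frac1k-\frac9{k^2}.$$

**Proof** Let $x=u_{y_1}^Tu_{y_2}=\mathbf 1\{y_1=y_2\}-1/k$. As $\mathbb Ex^2=1/k-1/k^2$, it suffices to prove that $(\mathbb Exf)^2\le8k^{-2}\,\mathbb Ef^2$ for every $f$ in the class. We begin with the first case.

*Reduction to the Gram matrix.* Averaging $f$ over orthogonal transformations of $\mathbb R^p$ preserves $\mathbb Exf$ and does not increase $\mathbb Ef^2$. By the first fundamental theorem for the orthogonal group, an invariant polynomial is a polynomial in the inner products of the observations. We may therefore take $f$ to be a polynomial of degree at most $\ell$ in
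$$\Gamma=(X_a^TX_b)_{a,b}=ZZ^T+GG^T,$$
where $Z$ and $G$ have rows $Z_a^T$ and $G_a^T$. We will construct $\varphi(G)$ such that $\mathbb E\varphi f=\mathbb Exf$ for all these polynomials. By the Cauchy–Schwarz inequality, it then remains to prove that $\mathbb E\varphi^2\le8/k^2$.

*Construction of $\varphi$.* With new independent standard normal vectors $\xi'_a$, let
$$\zeta_a=\sqrt{\theta k}\,\big(u_{y_a}+\mathrm i\,\xi'_a/\sqrt k\big),\qquad\Lambda_{ab}=\zeta_a^T\zeta_b.$$
Then $\mathbb E\zeta_a=0$ and $\mathbb E\zeta_a\zeta_a^T=0$. By Wick's formula, given the labels, $Z_a$ has the same moments as $\zeta_a$ plus an independent standard normal vector.

For a small symmetric $n\times n$ matrix $\Theta$, put $S=(I-\Theta)^{-1}-I$. If $g\sim N(0,I_n)$ and $w\in\mathbb C^n$, then
$$\begin{aligned}\mathbb E\,e^{(w+g)^T\Theta(w+g)/2}&=\det(I-\Theta)^{-1/2}\,e^{w^TSw/2},\\ \mathbb E\,(gg^T-I)\,e^{g^T\Theta g/2}&=\det(I-\Theta)^{-1/2}\,S.\end{aligned} \tag{18}$$
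All the generating functions below are analytic near $\Theta=0$, so they are determined by moments. Applying the first identity in (18) to each column of $Z$ gives
$$\frac{\mathbb E\,x\,e^{\langle\Theta,ZZ^T\rangle/2}}{\mathbb E\,e^{\langle\Theta,ZZ^T\rangle/2}}=\frac{\mathbb E\,x\,e^{\langle S,\Lambda\rangle/2}}{\mathbb E\,e^{\langle S,\Lambda\rangle/2}}=\sum_{m\ge1}\langle K_m,S^{\otimes m}\rangle. \tag{19}$$
The tensor $K_m$ is indexed by sequences $e=(e_1,\dots,e_m)$ of ordered pairs of observations. Its entries are $\kappa_e/(2^mm!)$, where $\kappa_e$ is the joint cumulant of $x,\Lambda_{e_1},\dots,\Lambda_{e_m}$, a real number.

Let $g_1,\dots,g_{p_0}$ be the columns of $G$, and define
$$\varphi=\sum_{m=1}^\ell\binom{p_0}m^{-1}\sum_{i_1<\dots<i_m}\Big\langle K_m,\ \bigotimes_{j=1}^m(g_{i_j}g_{i_j}^T-I)\Big\rangle.$$
By the second identity in (18),
$$\mathbb E\,\varphi\,e^{\langle\Theta,\Gamma\rangle/2}=\mathbb E\,e^{\langle\Theta,\Gamma\rangle/2}\sum_{m=1}^\ell\langle K_m,S^{\otimes m}\rangle.$$
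By (19), and since $G$ is independent of $(x,Z)$, this differs from $\mathbb E\,x\,e^{\langle\Theta,\Gamma\rangle/2}$ by $O(\|\Theta\|^{\ell+1})$. Comparing Taylor coefficients proves that $\mathbb E\varphi f=\mathbb Exf$.

Terms of $\varphi$ that use different sets of columns are orthogonal. Each inner product has second moment $2^m\|K_m\|_F^2$, since $K_m$ is symmetric within each pair of indices. Using $p_0-\ell\ge p/4$, we get
$$\mathbb E\varphi^2=\sum_{m=1}^\ell\binom{p_0}m^{-1}2^m\|K_m\|_F^2\le\sum_{m=1}^\ell\frac{(2/p)^m}{m!}\sum_e\kappa_e^2. \tag{20}$$

*Cumulants that vanish.* Associate with $e$ the multigraph whose edges are $e_1,\dots,e_m$ and an edge $e_0=(1,2)$ representing $x$. Let $v$ be its number of vertices other than $1$ and $2$. Loops count twice in the degree. There are three cases in which $\kappa_e=0$.

- The graph is disconnected. Then the variables split into two independent families.
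- One of the vertices $1,2$ meets none of $e_1,\dots,e_m$. Then $x$ is independent of the other variables.
- A vertex $a\ge3$ has degree one or two. Then every term of the moment formula for $\kappa_e$ has a factor that is linear or quadratic in $\zeta_a$, and this factor vanishes.

Hence $\kappa_e\ne0$ implies that the graph is connected and
$$3v\le2(m-1). \tag{21}$$

*Size of the remaining cumulants.* For a set $H$ of edges, let $\operatorname{rk}H$ be the size of its largest acyclic subset, and let $m_H$ be its number of edges other than $e_0$. We claim that the expected product of the variables in $H$ has absolute value at most
$$2^{|H|}(8mr)^{m_H}k^{-\operatorname{rk}H}. \tag{22}$$

To see this, extract the factor $(\theta k)^{m_H}\le r^{m_H}$ and apply Wick's formula to the $\xi'_a$. Each resulting term corresponds to a partial matching of the $2m_H$ edge ends, in which matched ends share a vertex. There are at most $4^{m_H}(2m)^{m_H}$ such matchings. An unmatched end at $a$ carries $u_{y_a}$. A matched pair carries $-I/k=-\mathbb Eu_{y'}u_{y'}^T$, where $y'$ is a new uniform label. Each term is therefore
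$$\pm\,\mathbb E\prod_{(a,b)\in H'}\Big(\mathbf 1\{y_a=y_b\}-\frac1k\Big)=\pm\sum_{J\subseteq H'}\Big(-\frac1k\Big)^{|H'\setminus J|}k^{-\operatorname{rk}J},$$
where $H'$ is obtained from $H$ by splitting vertices. Splitting creates no cycles, so $|H'\setminus J|+\operatorname{rk}J\ge\operatorname{rk}H'\ge\operatorname{rk}H$. This proves (22).

The cumulant is a sum over partitions $\pi$ of the $m+1$ edges, with coefficients $\pm(|\pi|-1)!$. By numbering the blocks that do not contain $e_0$, we see that $\sum_\pi(|\pi|-1)!\le(m+1)^m$. The ranks of the blocks add up to at least $v+1$, the rank of the whole graph. Thus
$$|\kappa_e|\le2(32m^2r)^mk^{-v-1}.$$

*Summation.* By (21), $v+2\le2m$. So for each $v$ there are at most $n^v(2m)^{2m}$ sequences $e$ with $\kappa_e\ne0$. Put
$$\lambda=8192\,\ell^6r^2/p,\qquad\beta=p/\rho_3^2=\max(1,n/k^2)^{2/3}.$$
Again by (21), $v$ takes at most $m$ values and $(n/k^2)^v\le\beta^{m-1}$. Substituting in (20),
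$$\mathbb E\varphi^2\le\frac4{k^2}\sum_{m\ge1}\frac{\lambda^m\,m\,\beta^{m-1}}{m!}=\frac{4\lambda e^{\lambda\beta}}{k^2}\le\frac8{k^2},$$
because the hypothesis gives $\lambda\le\lambda\beta\le0.82$.

*Even polynomials.* If $f$ is even, then $\mathbb Exf$ and $\mathbb Ef^2$ do not change when each $Z_a$ with $a\ge3$ is multiplied by an independent random sign. We repeat the proof in that model, multiplying $\zeta_a$ by the same sign. Moments with an odd degree at some $a\ge3$ now vanish, and the others are unchanged. So (22) still holds, and a vertex $a\ge3$ of degree three also forces $\kappa_e=0$. Condition (21) becomes $4v\le2(m-1)$, and the summation holds with $\beta=p/\rho_4^2$. □

Since $r\le k$, the conclusion of Theorem 3 holds *for every separation $\Delta$* when
$$p\le n\le\frac{p^{3/2}}{10^6\,\ell^9\,k},\qquad\text{and for even polynomials when}\qquad p\le n\le\frac{p^2}{10^8\,\ell^{12}\,k^2}.$$
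When $\ell$ is a power of $\log n$, the first range matches (16) up to logarithmic factors.

## 6 Conclusions

We have studied normal mixtures with comparable weights, affinely independent centers and an unknown common covariance matrix. Suppose that $r=\min(k,\Delta^2)\ge C\log n$, that $k\le p/2$, and that $n$ exceeds $p$ by a power of $\log n$. In this range, Theorems 2 and 3 place the boundary between polynomial-time success and low-degree failure at $r=\sqrt p\min\{1,(k^2/n)^{1/3}\}$, up to logarithmic factors. For well separated groups this corresponds to $p+p^{3/2}/k$ observations. The two-block directions of Peña, Prieto and Rendón drive the upper bound, although the algorithm never computes them. The lower bound for even polynomials indicates that, when $k$ is well below $\sqrt p$, third moments are a better source of information than fourth moments.

Theorem 3 concerns polynomial estimators only. It does not cover every efficient algorithm, nor the exact optimization of the sample kurtosis. For essentially noiseless data, lattice methods can overcome bounds of this kind (Zadik et al., 2022). We have not optimized the constants or the powers of $\log n$, and very unequal weights and unequal covariance matrices are not treated.

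## References

[1] Anderson, P., Bafna, M., Buhai, R.-D., Kothari, P. K. and Steurer, D. (2024). Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.

[2] Brubaker, S. C. and Vempala, S. S. (2008). Isotropic PCA and affine-invariant clustering. arXiv:0804.3575.

[3] Buhai, R.-D. and Steurer, D. (2023). Beyond parallel pancakes: quasi-polynomial time guarantees for non-spherical Gaussian mixtures. *Conference on Learning Theory*. arXiv:2112.05445.

[4] Bürgisser, P., Garg, A., Oliveira, R., Walter, M. and Wigderson, A. (2018). Alternating minimization, scaling algorithms, and the null-cone problem from invariant theory. *Innovations in Theoretical Computer Science*.

[5] Carpentier, A. and Verzelen, N. (2026a). Low-degree lower bounds for clustering in moderate dimension. arXiv:2602.23023.

[6] Carpentier, A. and Verzelen, N. (2026b). The low-degree sample complexity of clustering Gaussian mixtures with more groups than dimensions. arXiv:2611.25163.

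[7] Chen, R. Y., Gittens, A. and Tropp, J. A. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Information and Inference*, 1, 2-20.

[8] Davis, D., Díaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

[9] Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Symposium on Foundations of Computer Science*.

[10] Eppert, M., Mukherjee, S. and Ghoshdastidar, D. (2025). Recovering imbalanced clusters via gradient-based projection pursuit. arXiv:2502.02668.

[11] Even, B., Giraud, C. and Verzelen, N. (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.

[12] Good, I. J. (1975). A new formula for cumulants. *Mathematical Proceedings of the Cambridge Philosophical Society*, 78, 333-337.

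[13] Hopkins, S. B., Shi, J. and Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. *Conference on Learning Theory*.

[14] Hsu, D. and Kakade, S. M. (2013). Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. *Innovations in Theoretical Computer Science*. arXiv:1206.5766.

[15] Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. *Symposium on Theory of Computing*. arXiv:2112.00706.

[16] Ma, T., Shi, J. and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. arXiv:1610.01980.

[17] Mao, C. and Wein, A. S. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

[18] Peña, D. and Prieto, F. J. (2001). Cluster identification using projections. *Journal of the American Statistical Association*, 96, 1433-1445.

[19] Peña, D., Prieto, J. and Rendón, C. (2017). Clustering Big Data by extreme kurtosis projections. Working Paper 17-04, Statistics and Econometrics, Universidad Carlos III de Madrid.

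[20] Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *The Annals of Statistics*, 50, 1833-1858.

[21] Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. *Symposium on Theory of Computing*.

[22] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 389-434.

[23] Zadik, I., Song, M. J., Wein, A. S. and Bruna, J. (2022). Lattice-based methods surpass sum-of-squares in clustering. *Conference on Learning Theory*.
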